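\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}_2^c}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Exact supervised Laplacian embedding: explicit dimensions,\\ stability, and the choice of similarity measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised Laplacian embedding is known to deliver a minimal sufficient predictor under four conditions, the last of which assumes that the leading eigenfunctions lose no information. In this paper we prove this property for broad nonparametric classes, with no assumption of completeness, finite rank or distinct eigenvalues. We first show that if any two conditional distribution functions of the response cross at most $k-1$ times, then $k$ components suffice for every Gaussian similarity measure of large enough bandwidth, and the conditional distribution is a H\"older function of them. We then prove a dichotomy for models whose conditional distributions are totally ordered by a given stochastic order. If the similarity measure satisfies one inequality, a single component always suffices; otherwise the worst case admits no reduction below the linear dimension of the order, which is typically infinite. In the first case, the information lost by any candidate predictor is bounded by the cube root of its excess objective, with a constant free of the data distribution, and the exponent is optimal. Finally, we show that no similarity measure has a distribution-free bound on the dimension for two-index families such as heteroscedastic normal regression.
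\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral methods reduce the dimension of data by keeping a few leading eigenfunctions of an operator built from pairwise similarities. Laplacian embedding \citep{belkin} is a standard example. Its supervised versions, such as that of \citet{tai}, compute the similarities from a response $Y$, so that the reduced form of a predictor $X\in\real^p$ should keep what is relevant to $Y$. Given a symmetric similarity measure $w$ and an independent copy $(X^*,Y^*)$ of $(X,Y)$, the version recently proposed by \citet{luo} minimises, at the population level,
\begin{equation}\label{eq:J}
J(\phi)=E\{\|\phi(X)-\phi(X^*)\|^2\,w^c(Y,Y^*)\}
\end{equation}
over the set $\B^d$ of functions $\phi:\real^p\to\real^d$ with $E\{\phi(X)\}=0$ and $\var\{\phi(X)\}=I_d$. Here $w^c$ is obtained from $w$ by centring in each argument. The benchmark is a minimal sufficient predictor $f_0(X)$, that is, a generator of the smallest sub-$\sigma$-field of $\sigma(X)$ given which $X$ and $Y$ are independent. This is the central $\sigma$-field $\sigma_{Y|X}$ of \citet{lee}. We call the embedding \emph{exact in dimension $d$} if the minimiser $\phi_0$ of \eqref{eq:J} over $\B^d$ is unique up to an orthogonal transformation and $\phi_0(X)$ generates $\sigma_{Y|X}$.

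The main result of \citet[Theorems 1 and 2]{luo} gives exactness under four conditions. Condition (C1) there is a positive definiteness property of $w$, (C2) is a uniqueness assumption in every dimension, and (C3) is a weak form of completeness. Condition (C4) assumes that, for some $d<p$, the minimiser of \eqref{eq:J} among functions of $f_0(X)$ is an invertible transformation of $f_0(X)$. Thus the result proves that the embedding contains no irrelevant information, but assumes that it contains all the relevant information. It does not say for which models or similarity measures this happens, or what $d$ is. The next example shows that the question arises already in additive regression.

\begin{example}\label{ex:intro}
Let $Y=Z+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$ and $Z=f_0(X)$ equals $-a,0,a$ with probabilities $1/4,1/2,1/4$. Take the Gaussian similarity measure
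\begin{equation}\label{eq:gauss}
w_h(y,y^*)=\exp\{-(y-y^*)^2/h^2\},
\end{equation}
and put $q=\exp\{-a^2/(h^2+4)\}$. By symmetry, the two informative eigenfunctions are the standardised versions of $Z$ and $|Z|$. Since $E\{w_h(Y,Y^*)\mid Z,Z^*\}$ is proportional to $\exp\{-(Z-Z^*)^2/(h^2+4)\}$, their values of $-J$ are proportional to $2-2q^4$ and $3-4q+q^4$. When the signal is strong enough that $q\le1/4$, the first component of the embedding is a function of $|Z|$ and misses the sign of the regression function.
\end{example}

In this paper we prove exactness without assuming (C2), (C3) or (C4). In their place we use a condition on the shape of the conditional distributions, which can be read off the model. Theorem~\ref{thm:cross} shows that $d\le k$ suffices for all large bandwidths if any two conditional distribution functions cross at most $k-1$ times. This covers every location--scale regression with $k=2$, and all four simulation models of \citet{luo} with $k$ equal to the dimension of $f_0$. For ordered conditional distributions, Theorems~\ref{thm:order} and~\ref{thm:converse} determine exactly which similarity measures always succeed with one component, and show that all others are as bad as possible in the worst case. For instance, if $Y\in[0,1]$ is stochastically increasing in a single index, then \eqref{eq:gauss} is always exact in dimension one when $h\ge\sqrt2$, while for each $h<\sqrt2$ the required dimension is unbounded. Theorem~\ref{thm:order} also extends the guarantee from exact minimisers to approximate ones, at an optimal rate. Theorem~\ref{thm:nogo} shows that bounds of this distribution-free kind fail with two indices.

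In sufficient dimension reduction, the standard guarantee of full recovery is that for generalised sliced inverse regression \citep[GSIR;][]{lee}. It assumes completeness and uses the whole range of an operator, which is taken to have finite rank in order to obtain finitely many predictors; see \citet[Corollary 2.7]{choi} for a recent statement. Our positive results need neither assumption. They draw on three known ideas: the flat limit of kernel matrices \citep{barthelme}, Chebyshev systems \citep{ks}, and the monotonicity of leading eigenvectors of suitably ordered matrices \citep{schriever,fiedler,hutter,ma}.

Section~\ref{sec:pca} rewrites \eqref{eq:J} as a principal component problem. Sections~\ref{sec:cross} and~\ref{sec:order} contain the positive results, and Section~\ref{sec:limits} contains the negative ones. Section~\ref{sec:sdr} compares them with earlier work. Proofs are collected in the Supplementary Material at the end. All results concern the population problem, and we make no claim about sampling rates.

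Throughout, $Y$ takes values in a Borel subset $\Omega$ of a Euclidean space, possibly finite, and is not independent of $X$. We write $P_x$ for its conditional distribution given $X=x$, $P_X$ for the corresponding random measure, and $\bar P$ for its marginal distribution. The space of centred square-integrable functions of $X$ is $\Lc(X)$, and $\delta_y$ is the point mass at $y$. Errors $\varepsilon$ are independent of $X$. Statements about ``all $x$'' refer to a fixed set of probability one, and $\sigma$-fields are compared up to null sets.

\section{The embedding as a principal component analysis}\label{sec:pca}

We compare many distributions under one similarity measure, so we assume throughout that $w$ satisfies Condition (C1) of \citet{luo} whatever the distribution of $Y$ on $\Omega$. Together with a regularity requirement, this reads as follows.

\medskip\noindent
(A1) The function $w$ is symmetric, bounded and continuous, and $\iint w\,d\alpha\,d\alpha>0$ for every nonzero finite signed measure $\alpha$ on $\Omega$ with $\alpha(\Omega)=0$.
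\medskip

\noindent
The Gaussian similarity measure, the indicator of $y=y^*$ on a finite set, and $-|y-y^*|$ on a bounded subset of $\real$ all satisfy (A1). Adding a constant to $w$ has no effect on \eqref{eq:J}.

Under (A1), $\ip{\alpha}{\beta}=\iint w\,d\alpha\,d\beta$ is an inner product on signed measures of total mass zero. Its completion $\Hs$ is a separable Hilbert space, and any two probability measures are at distance at most $D$, where
\[
D^2=\sup_{y,y^*\in\Omega}\{w(y,y)+w(y^*,y^*)-2w(y,y^*)\}.
\]
Let $G(x)=P_x-\bar P\in\Hs$ be the centred conditional mean embedding \citep{muandet}. Define $A:\Hs\to\Lc(X)$ by $Aa=\ip{a}{G(X)}$. Then $\Sigma=A^*A$ is the covariance operator of $G(X)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and its rank by $r\in\{1,2,\ldots,\infty\}$. We measure the information lost by a reduced predictor $\phi(X)$ by
\begin{equation}\label{eq:L}
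L(\phi)=E\big\|G(X)-E\{G(X)\mid\phi(X)\}\big\|^2 .
\end{equation}
This is the mean squared distance between the conditional distributions of $Y$ given $X$ and given $\phi(X)$. Hence $L(\phi)=0$ if and only if $\phi(X)$ is sufficient. The following lemma collects standard spectral facts, and is essentially a restatement of Theorem~1 of \citet{luo}.

\begin{lemma}\label{lem:pca}
The null space of $A^*$ is $\{\phi:E\{\phi(X)\mid Y\}=0\}$, so $r$ does not depend on $w$. For $\phi=(\phi_1,\ldots,\phi_d)\in\B^d$ we have $J(\phi)=-2\sum_j\|A^*\phi_j\|^2$. For finite $d\le r$, the minimisers are the orthogonal transformations of
\[
\big(\lambda_1^{-1/2}\ip{e_1}{G(x)},\ldots,\lambda_d^{-1/2}\ip{e_d}{G(x)}\big),
\]
where $e_1,\ldots,e_d$ are any orthonormal eigenvectors of $\Sigma$ for $\lambda_1,\ldots,\lambda_d$. The embedding is exact in such a dimension if and only if $\lambda_d>\lambda_{d+1}$ and $L(\phi_0)=0$. If $r<\infty$, it is exact in dimension $r$.
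\end{lemma}

The embedding is therefore a linear projection of the set of conditional distributions. What has to be shown is that the particular projection chosen by the eigenproblem is one-to-one on this set, although the set usually spans infinitely many dimensions.

\section{Effectiveness under a crossing condition}\label{sec:cross}

In this section $\Omega=[0,1]$. Any other real response is first mapped into $[0,1]$ by a continuous strictly increasing function, and the similarity measure is applied to the transformed response. This changes neither $\sigma_{Y|X}$ nor the condition below. A function changes sign at most $k-1$ times if there are no $k+1$ increasing points at which its values are nonzero and alternate in sign.

\medskip\noindent
(A2) For some integer $k\ge1$ and all $x,x'$, the function $t\mapsto P_x([0,t])-P_{x'}([0,t])$ changes sign at most $k-1$ times.
\medskip

\noindent
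This condition places no restriction on the distribution of $X$ and requires no smoothness.

\begin{example}\label{ex:cross}
(i) If $Y=g\{f(X),\varepsilon\}$ with $f$ real-valued and $g$ nondecreasing in its first argument, then $k=1$.
(ii) If $Y=f_1(X)+f_2(X)\varepsilon$ with $f_2>0$, then $k=2$ for any error distribution $F$. Indeed, wherever $F\{(t-a)/b\}-F\{(t-a')/b'\}$ is nonzero, it has the sign of the affine function $(t-a)/b-(t-a')/b'$.
(iii) If the conditional densities with respect to a common measure are proportional to $\exp\{\sum_{j=1}^k f_j(x)y^j\}$, then (A2) holds. The difference of two densities changes sign at most $k$ times, and its integral, which vanishes at both ends, at most $k-1$ times.
(iv) Any response with $k+1$ values satisfies (A2).
(v) Adding independent normal noise to a response does not increase $k$, because convolution with a normal density does not increase the number of sign changes \citep{karlin}.

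In particular, Models 1--4 of \citet{luo} have $k=1,1,2,2$, by (iv), (i), (iv), and (ii) with (v), respectively. These are the dimensions of $f_0(X)$ in those models.
\end{example}

Let $m_i=E(Y^i\mid X)-E(Y^i)$. By Lemma~\ref{lem:pca} and the density of polynomials, $m_1,m_2,\ldots$ span a space of dimension $r$. Let $N$ be the first integer for which $m_1,\ldots,m_N$ span a space of dimension $\min(k,r)$, and let $\kappa$ be the smallest positive eigenvalue of their covariance matrix. Both are always well defined, and $N=k$ if $m_1,\ldots,m_k$ are linearly independent. Write $W_1$ for the Wasserstein distance, that is, the $L_1$ distance between distribution functions.

\begin{theorem}\label{thm:cross}
Suppose that (A2) holds and that $w=w_h$ is given by \eqref{eq:gauss}.
\begin{enumerate}
\item[(a)] For every $h>0$, the embedding is exact in some finite dimension.
\item[(b)] For every $h\ge C_{k,N}\,\kappa^{-1/2}$, the embedding is exact in dimension $d=\min(k,r)$, and
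\begin{equation}\label{eq:holder}
W_1(P_x,P_{x'})\le C_k\,\|\phi_0(x)-\phi_0(x')\|^{1/k}\quad\text{for all }x,x'.
\end{equation}
\end{enumerate}
The constants depend only on their subscripts.
\end{theorem}

Part (b) gives the conclusion of Theorem~2 of \citet{luo} with an explicit dimension. Inequality \eqref{eq:holder} also strengthens that conclusion: a measurable inverse may be wildly discontinuous, whereas here points that are close in the embedding have close conditional distributions.

The bound $k$ cannot be lowered for any similarity measure. Let $Y$ take $k+1$ values, and let its vector of conditional probabilities have a density on the $k$-dimensional simplex. For $d<k$, Lemma~\ref{lem:pca} makes $\phi_0$ an affine function of rank $d$ of this vector. The conditional distribution of the vector given $\phi_0$ then has a density on a set of dimension $k-d$, so $L(\phi_0)>0$.

\section{Effectiveness for ordered conditional distributions}\label{sec:order}

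The bandwidth in Theorem~\ref{thm:cross}(b) depends on the distribution of the data. We now ask when one similarity measure works for a whole class of models, and we return to general $\Omega$ and $w$. Let $\K$ be a convex cone of finite signed measures of total mass zero, with $\K\cap(-\K)=\{0\}$. It defines a stochastic order in which $Q$ dominates $P$ if $Q-P\in\K$. The first of the next two conditions concerns only the model, and the second only the similarity measure.

\medskip\noindent
(A3) For all $x,x'$, either $P_x-P_{x'}\in\K$ or $P_{x'}-P_x\in\K$.

\medskip\noindent
(A4) For all $\alpha,\beta\in\K$, $\iint w\,d\alpha\,d\beta\ge0$.

\begin{example}\label{ex:usual}
For $\Omega\subset\real$, the usual stochastic order has $\K=\{\alpha:\alpha(\Omega)=0,\ \alpha((t,\infty))\ge0\text{ for all }t\}$, and (A3) is the case $k=1$ of the crossing condition. By the Jordan decomposition and quantile coupling, each element of $\K$ is a nonnegative multiple of a mixture of measures $\delta_b-\delta_a$ with $a\le b$. Hence (A4) is equivalent to supermodularity:
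\[
w(b,b')+w(a,a')\ge w(a,b')+w(b,a')\quad\text{whenever }a\le b,\ a'\le b'.
\]
This holds for $-|y-y^*|$ and $\min(y,y^*)$. On $[0,1]$, the mixed derivative of $w_h$ has the sign of $h^2-2(y-y^*)^2$, so $w_h$ is supermodular if and only if $h\ge\sqrt2$. For the indicator of $y=y^*$ on $\{1,\ldots,K\}$ with $K\ge3$, (A4) fails, since $\ip{\delta_2-\delta_1}{\delta_3-\delta_2}=-1$.
\end{example}

\begin{example}
On $\Omega=[0,1]^q$, let $\K$ consist of the measures of mass zero whose mixed moments are all nonnegative. Expanding in a power series shows that $w(y,y^*)=\exp(y^\top y^*)$ satisfies (A1) and (A4). Condition (A3) now covers vector responses that increase coordinatewise with an index. By convexity of $y^i$, it also covers the pure scale model $Y=1/2+f(X)\varepsilon$ with $0\le f\le1$, $|\varepsilon|\le1/2$ and $E(\varepsilon)=0$.
\end{example}

\begin{theorem}\label{thm:order}
Under (A1), (A3) and (A4), the embedding is exact in dimension one. Moreover,
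\begin{equation}\label{eq:gap}
\lambda_1-\lambda_2\ge 4\lambda_2^2/D^2,
\end{equation}
and every $\phi\in\B^1$ satisfies
\begin{equation}\label{eq:calib}
L(\phi)\le 41\,\big[D^4\{J(\phi)-J(\phi_0)\}\big]^{1/3}.
\end{equation}
Neither the constant $4$ in \eqref{eq:gap} nor the exponent $1/3$ in \eqref{eq:calib} can be increased, even for the usual stochastic order and $w(y,y^*)=\min(y,y^*)$ on $[0,1]$.
\end{theorem}

The constant in \eqref{eq:calib} involves no eigenvalue, no eigengap and no other feature of the distribution of $(X,Y)$. The function $\phi$ need not be monotone in the index, or even a function of it. Thus \eqref{eq:calib} applies to a kernel or neural network fit, once standardised, and converts any bound on its excess objective into a bound on the information it loses. It also yields a guarantee for distributions that violate (A3).

\begin{corollary}\label{cor}
Assume (A1) and (A4). Let $\widetilde P_x$ be arbitrary conditional distributions, let $\widetilde\phi$ minimise the corresponding objective over $\B^1$, and let $\widetilde L$ be the corresponding loss \eqref{eq:L}. If $E\|\widetilde P_X-P_X\|^2=\epsilon^2$ for some $P_x$ satisfying (A3), then $\widetilde L(\widetilde\phi)\le83\,(D^5\epsilon)^{1/3}$.
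\end{corollary}

\section{Limits of effectiveness}\label{sec:limits}

One might hope that a slight violation of (A4) costs only a few extra components. In the worst case it costs all of them. Let $r_\K\le\infty$ be the dimension of the linear span of $\K$. Under (A3) we have $r\le r_\K$, so when $r_\K$ is finite, at most $r_\K$ components are ever needed, by Lemma~\ref{lem:pca}. In this section $X$ has any prescribed distribution without atoms.

\begin{theorem}\label{thm:converse}
Suppose that (A1) holds and (A4) fails. For every integer $1\le d<r_\K$, there is a model satisfying (A3) in which no minimiser of \eqref{eq:J} of dimension at most $d$ is sufficient. In this model $f_0(X)$ takes $d+2$ values, $\sigma_{Y|X}$ is complete, and the positive eigenvalues are distinct.
\end{theorem}

Theorems~\ref{thm:order} and~\ref{thm:converse} together show that the number of components needed in the worst case under (A3) is
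\[
1\ \text{ if (A4) holds},\qquad r_\K\ \text{ otherwise}.
\]
By Example~\ref{ex:usual}, for the Gaussian similarity measure and the usual order on $[0,1]$, this number jumps from $1$ to $\infty$ as $h$ falls below $\sqrt2$. For a stochastically ordered response with $K\ge3$ levels, it is $1$ for $-|y-y^*|$ and $K-1$ for the indicator of $y=y^*$. When $r_\K\ge p\ge2$, taking $d=p-1$ gives a single-index model in which Conditions (C1)--(C3) of \citet{luo} hold and (C4) fails. Some replacement for (C4) is therefore unavoidable.

With two or more indices, a better choice of $w$ does not remove the difficulty, even if the parametric family is fixed in advance.

\begin{theorem}\label{thm:nogo}
Let $\Theta$ be a connected open subset of $\real^m$, $m\ge2$. Let $\{Q_\theta:\theta\in\Theta\}$ be a weakly continuous, linearly independent family of distributions on $\Omega$. For every $w$ satisfying (A1), every $d\ge1$ and every pair $\theta_+\neq\theta_-$ in $\Theta$, there is a model $P_x=Q_{f_0(x)}$ in which $f_0(X)$ takes both values $\theta_\pm$ with positive probability, but no minimiser of \eqref{eq:J} of dimension at most $d$ distinguishes them.
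\end{theorem}

Normal distributions with distinct pairs of mean and variance are linearly independent \citep{teicher,yakowitz}, and they satisfy the crossing condition with $k=2$. Hence, for $k\ge2$, neither the dimension in Theorem~\ref{thm:cross}(a) nor the bandwidth in Theorem~\ref{thm:cross}(b) can be chosen independently of the distribution of the data.

\section{Connection with sufficient dimension reduction and spectral ordering}\label{sec:sdr}

Completeness of $\sigma_{Y|X}$ means that no nonzero square-integrable function of $f_0(X)$ has zero conditional mean given $Y$. It fails whenever $Y$ has finitely many values and $f_0(X)$ is continuous. The rank $r$ is infinite for a continuous regression function observed with additive normal noise. Theorems~\ref{thm:cross} and~\ref{thm:order} cover both situations, whereas the finite-dimensional guarantee for GSIR quoted in the Introduction covers neither. We stress that the existence of a small sufficient predictor is not the issue here: under (A2), the first $k$ conditional moments form one, by the classical theory of Chebyshev systems. The content of the theorems is that the eigenproblem finds a sufficient predictor among its first $k$ components.

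For unsupervised eigenmaps of a manifold, \citet{bates} and \citet{portegies} bound the number of eigenfunctions needed in terms of curvature, volume and injectivity radius. For a probability measure on a Euclidean space, \citet{baranski} show that almost every projection to more dimensions than its Hausdorff dimension is almost surely one-to-one. The latter result says nothing about the specific projection in Lemma~\ref{lem:pca}, and Theorems~\ref{thm:converse} and~\ref{thm:nogo} show that this projection can be an exceptional one.

The work closest to Theorem~\ref{thm:order} is on spectral ordering. \citet{schriever} proved that correspondence analysis preserves the order of categories under suitable dependence conditions. \citet[Section 1.1]{hutter} observed that the first principal component of finitely many points is monotone when their successive differences have nonnegative inner products, using a Perron--Frobenius property of doubly centred anti-Monge matrices; see also \citet{fiedler}. \citet[Proposition 3]{ma} proved monotonicity of the leading singular vector of a row-centred monotone matrix, and analysed its estimation under assumptions on the eigengap and the spacing of its entries. The monotonicity of $\phi_0$ is thus a population version of a known fact. What we add is the universal gap \eqref{eq:gap}, the optimal inequality \eqref{eq:calib}, and the converse in Theorem~\ref{thm:converse}. The general aim of controlling approximate sufficiency by a training objective also appears in \citet{lin}, for contrastive losses.

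\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:pca}}

Fix $y_0\in\Omega$. The map $y\mapsto\delta_y-\delta_{y_0}$ is bounded and continuous into $\Hs$, and every $\alpha$ of mass zero is the Bochner integral of this map against $\alpha$, as one sees by taking inner products. Hence $\Hs$ is separable, $G$ is bounded and measurable, and $\Sigma$ has finite trace.

For $\phi\in\Lc(X)$, the vector $A^*\phi=E\{\phi(X)G(X)\}$ is the signed measure $B\mapsto E\{\phi(X)1(Y\in B)\}$. It vanishes if and only if $E\{\phi(X)\mid Y\}=0$. On expanding the square in \eqref{eq:J}, the terms involving only one of $X$ and $X^*$ vanish because $w^c$ is centred. Since each $\phi_j$ is centred, what remains is
\[
-2\sum_jE\{\phi_j(X)\phi_j(X^*)w(Y,Y^*)\}=-2\sum_j\|A^*\phi_j\|^2 .
\]
By Ky Fan's maximum principle, the minimisers are the orthonormal bases of subspaces spanned by $d$ leading eigenfunctions of $AA^*$. These eigenfunctions are $\lambda_j^{-1/2}Ae_j$, and the subspace is unique if and only if $\lambda_d>\lambda_{d+1}$.

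The variable $G(X)$ is measurable with respect to every sufficient $\sigma$-field, and so is $\phi_0(X)$. Thus $\phi_0(X)$ generates $\sigma_{Y|X}$ if and only if it is sufficient. If $d=r$, then $G(X)$ is a linear function of $\phi_0(X)$, so $L(\phi_0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:cross}}

Let $\|\cdot\|_{C^k}$ be the largest supremum norm on $[0,1]$ of the derivatives of orders $0,\ldots,k$. We begin with a quantitative form of the usual argument for Chebyshev systems. A comparable bound for exact moments of finitely supported distributions appears in \citet{wu}.

\begin{lemma}\label{lem:cheb}
There are $c_k,C_k>0$ with the following property. Suppose that $\|\eta_j-y^j\|_{C^k}\le c_k$ for $j=1,\ldots,k$, and that the difference $\Delta$ of the distribution functions of $P$ and $Q$ changes sign at most $k-1$ times. Then
\[
W_1(P,Q)\le C_k\max_{j\le k}\Big|\int\eta_j\,d(P-Q)\Big|^{1/k}.
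\]
\end{lemma}

\begin{proof}
By equivalence of norms, there is $a_k>0$ such that $\|\sum_{j\le k}b_jjt^{j-1}\|_\infty\ge a_k\max_j|b_j|$ for all $b\in\real^k$. Put $c_k=a_k/(6k)$.

Assume $\Delta\neq0$. Let $t_0<\cdots<t_{m-1}$ be a longest sequence on which $\Delta$ is nonzero and alternates in sign, so that $1\le m\le k$. For $1\le i<m$, put $z_i=\inf\{t>t_{i-1}:\Delta(t)\Delta(t_{i-1})<0\}$. Right continuity gives $t_{i-1}<z_i\le t_i$. Let $\omega(t)=\prod_{i<m}(t-z_i)$. By maximality of $m$, the product $\Delta\omega$ does not change sign.

Choose $b_1,\ldots,b_m$ with $\max_j|b_j|=1$ such that $\psi=\sum_{j\le m}b_j\eta_j'$ vanishes at $z_1,\ldots,z_{m-1}$. Let $q(t)=\sum_{j\le m}b_jjt^{j-1}$. The derivatives of $\psi-q$ of orders $0,\ldots,m-1$ are bounded by $kc_k$, and $q^{(m-1)}$ is a constant $\beta$. By Rolle's theorem, each derivative of $\psi$ of order less than $m-1$ has a zero in $[0,1]$. Therefore
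\[
a_k-kc_k\le\|\psi\|_\infty\le\|\psi^{(m-1)}\|_\infty\le|\beta|+kc_k .
\]
It follows that $\psi^{(m-1)}$ has constant sign and modulus at least $a_k-3kc_k=a_k/2$. The remainder formula for polynomial interpolation gives $\psi(t)=\psi^{(m-1)}(\xi_t)\,\omega(t)/(m-1)!$ for some $\xi_t\in[0,1]$. Hence $\psi\Delta$ does not change sign, and integration by parts gives
\[
k\max_{j\le k}\Big|\int\eta_j\,d(P-Q)\Big|\ge\Big|\int_0^1\psi\Delta\Big|\ge\frac{a_k}{2\,k!}\int_0^1|\omega\Delta| .
\]
Let $s=\int|\Delta|=W_1(P,Q)\le1$. The points within $s/(4k)$ of some $z_i$ have measure at most $s/2$, and $|\Delta|\le1$. Integrating over the remaining points gives $\int|\omega\Delta|\ge(s/2)\{s/(4k)\}^{k-1}$, which proves the lemma.
\end{proof}

We now prove the theorem. Define the entire $\ell_2$-valued function
\[
\chi(t)=\big(e^{-t^2}(2^n/n!)^{1/2}t^n\big)_{n\ge0}=\sum_{i\ge0}t^i\chi_i .
\]
For real arguments, $\ip{\chi(s)}{\chi(t)}=e^{-(s-t)^2}$. Cauchy's estimate on the unit circle gives $\|\chi_i\|\le e^2$. The $\chi_i$ are linearly independent, since the last nonzero coordinate of $\chi_i$ has index $i$.

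The map $\alpha\mapsto\int\chi(y/h)\,d\alpha(y)$ embeds $\Hs$ isometrically in $\ell_2$. We extend $A$ to $\ell_2$ by the same formula as before, which leaves $AA^*$ unchanged. With $T\eta=E\{\eta(Y)\mid X\}-E\{\eta(Y)\}$, we have $\|T\eta\|\le\|\eta\|_\infty$ and
\[
Ab=T\eta_b,\qquad\eta_b(y)=\ip{b}{\chi(y/h)} .
\]
When $\lambda_d>\lambda_{d+1}$, let $S_d$ be the span of the components of $\phi_0\in\B^d$. Suppose that there are functions $\eta_1,\ldots,\eta_k$ with
\begin{equation}\label{eq:goal}
\|\eta_j-y^j\|_{C^k}\le c_k,\qquad T\eta_j\in S_d\qquad(j=1,\ldots,k).
\end{equation}
The components of $\phi_0$ are orthonormal, so $|\int\eta_j\,d(P_x-P_{x'})|\le\|T\eta_j\|\,\|\phi_0(x)-\phi_0(x')\|$. Lemma~\ref{lem:cheb} then gives \eqref{eq:holder} with the extra factor $\max_j\|T\eta_j\|^{1/k}$. In particular, $P_X$ is a uniformly continuous function of $\phi_0(X)$, and the embedding is exact by Lemma~\ref{lem:pca}. It remains to arrange \eqref{eq:goal}, with $\|T\eta_j\|\le1$ in part (b).

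\medskip\noindent\emph{Part (a).}
By Lemma~\ref{lem:pca} we may assume $r=\infty$. Let $e_1,e_2,\ldots$ be orthonormal eigenvectors for the positive eigenvalues. The map $b\mapsto\eta_b$ is continuous from $\ell_2$ to $C^k[0,1]$. Its range contains $e^{-y^2/h^2}$ times every polynomial, and so is dense. Choose $b_j$ with $\|\eta_{b_j}-y^j\|_{C^k}<c_k$, and put $b_{j,d}=b_j-\sum_{i>d}\ip{b_j}{e_i}e_i$. Then $b_{j,d}\to b_j$ as $d\to\infty$, and $Ab_{j,d}$ lies in the span of $Ae_1,\ldots,Ae_d$. Since $\lambda_d>\lambda_{d+1}$ for infinitely many $d$, the functions $\eta_{b_{j,d}}$ satisfy \eqref{eq:goal} for some such $d$.

\medskip\noindent\emph{Part (b).}
Let $d=\min(k,r)$ and let $V$ be the $d$-dimensional span of $m_1,\ldots,m_N$. It contains $m_1,\ldots,m_k$: if $d=k$ then $N\ge k$, and if $d=r$ then $V$ contains every $m_i$. For $h\ge2$, write $Ab=A_Nb+T\zeta_b$, where
\[
A_Nb=\sum_{i=1}^Nh^{-i}\ip{b}{\chi_i}m_i,\qquad
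\zeta_b(y)=\sum_{i>N}h^{-i}\ip{b}{\chi_i}y^i .
\]
Below, $c$ and $C$ are positive constants depending only on $k$ and $N$. We have
\[
\|\zeta_b\|_{C^k}\le e^2\|b\|\sum_{i>N}i^kh^{-i}\le Ch^{-N-1}\|b\| .
\]
The range of $A_N$ lies in $V$. For $g\in V$, the linear independence of $\chi_1,\ldots,\chi_N$ and the definition of $\kappa$ give
\[
\|A_N^*g\|^2=\Big\|\sum_{i=1}^Nh^{-i}\ip{g}{m_i}\chi_i\Big\|^2\ge c^2h^{-2N}\sum_{i=1}^N\ip{g}{m_i}^2\ge c^2h^{-2N}\kappa\|g\|^2 .
\]
Put $s=c\kappa^{1/2}h^{-N}$ and $\vartheta=C/(c\kappa^{1/2}h)$, so that $\|\zeta_b\|_{C^k}\le\vartheta s\|b\|$ and $\|A-A_N\|\le\vartheta s$. Choose $C_{k,N}$ so that $h\ge C_{k,N}\kappa^{-1/2}$ implies $\vartheta\le\min(1/4,c_k/2)$ and $h\ge2$; the latter is possible because $\kappa\le N$. Weyl's inequality for singular values gives
\[
\lambda_d^{1/2}\ge(1-\vartheta)s>\vartheta s\ge\lambda_{d+1}^{1/2}.
\]
Each $g\in S_d$ equals $Ab(g)$ for a linear map $b(\cdot)$ with $\|b(g)\|\le\lambda_d^{-1/2}\|g\|$. Thus $\|\zeta_{b(g)}\|_{C^k}\le2\vartheta\|g\|$. The linear map
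\[
\Pi:S_d\to V,\qquad\Pi g=A_Nb(g)=g-T\zeta_{b(g)},
\]
therefore satisfies $\|\Pi g\|\ge\|g\|/2$. Both spaces have dimension $d$, so $\Pi$ is a bijection. For $j\le k$, let $g_j=\Pi^{-1}m_j$ and $\eta_j=y^j+\zeta_{b(g_j)}$. Then $T\eta_j=g_j\in S_d$ and $\|g_j\|\le2\|m_j\|\le1$, and hence $\|\eta_j-y^j\|_{C^k}\le2\vartheta\le c_k$. This gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Replacing $w$ by $w/D^2$, we may assume $D=1$. Write $\lambda=\lambda_1>0$. For a unit vector $a$, the values of $Aa$ lie in an interval of length one, so $\lambda\le1/4$.

\medskip\noindent\emph{Step 1: consequences of the order.}
Let $\K^*=\{a\in\Hs:\ip{a}{v}\ge0\text{ for all }v\in\K\}$. By (A4), $\K^*$ contains the closure of $\K$. Take a dense sequence $(v_i)$ among the elements of $\K$ of norm at most one, and let $a_0=\sum_i2^{-i}v_i$. By (A4) and density, $\ip{a_0}{v}>0$ for every nonzero $v\in\K$. Put $Z(x)=\ip{a_0}{G(x)}$. By (A3), $Z(x)\ge Z(x')$ if and only if $P_x-P_{x'}\in\K$. Hence $Aa$ is a nondecreasing function of $Z$ for every $a\in\K^*$.

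Define
\[
\gamma(a)=\tfrac12E|Aa(X)-Aa(X^*)|=\int P(Aa>s)P(Aa\le s)\,ds .
\]
We claim that
\begin{equation}\label{eq:two}
\gamma(a)\gamma(b)\le\ip{a}{\Sigma b}\le\gamma(a)\|b\|\qquad(a,b\in\K^*).
\end{equation}
The upper bound follows from $\ip{a}{\Sigma b}=\frac12E[\{Aa(X)-Aa(X^*)\}\{Ab(X)-Ab(X^*)\}]$. For the lower bound, let $u_s=P(Aa>s)$ and $u'_t=P(Ab>t)$. The two events are nested, so Hoeffding's covariance identity gives
\[
\ip{a}{\Sigma b}=\iint\{\min(u_s,u'_t)-u_su'_t\}\,ds\,dt\ge\iint u_s(1-u_s)u'_t(1-u'_t)\,ds\,dt=\gamma(a)\gamma(b).
\]

For $a\in\Hs$, let $a^+$ be its metric projection onto the closure of $\K$, and put $a^-=a^+-a$. This is Moreau's decomposition: $a=a^+-a^-$, where $a^+$ and $a^-$ are orthogonal and both lie in $\K^*$. We use only these properties, which are symmetric in the two parts. The quadratic form $\Es(a)=\lambda\|a\|^2-\ip{a}{\Sigma a}$ is nonnegative, and
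\begin{equation}\label{eq:split}
\Es(a)=\Es(a^+)+\Es(a^-)+2\ip{a^+}{\Sigma a^-}=\Es(a^++a^-)+4\ip{a^+}{\Sigma a^-}.
\end{equation}
All terms here are nonnegative.

\medskip\noindent\emph{Step 2: the eigengap.}
If $a$ is a leading unit eigenvector, then \eqref{eq:split} shows that $e=a^++a^-\in\K^*$ is one too. By \eqref{eq:two}, $\gamma(e)\ge\lambda$, and so $\ip{b}{e}=\ip{b}{\Sigma e}/\lambda\ge\gamma(b)$ for all $b\in\K^*$.

Inequality \eqref{eq:gap} is trivial if $\lambda_2=0$. Otherwise, let $a\perp e$ be a unit eigenvector for $\lambda_2$. Since $\gamma(a)>0$, neither $a$ nor $-a$ lies in $\K^*$, so $a^+$ and $a^-$ are both nonzero. Put $u_\pm=a^\pm/\|a^\pm\|$, $\tau=\|a^-\|/\|a^+\|$ and $c=\ip{u_+}{\Sigma u_-}\ge0$. The compression of $\Sigma$ to the span of $u_\pm$ has eigenvector $(1,-\tau)$ with eigenvalue $\lambda_2$. Its diagonal entries are therefore $\lambda_2+c\tau$ and $\lambda_2+c/\tau$, and its other eigenvalue is $\lambda_2+c(\tau+1/\tau)$. Thus $\lambda_1\ge\lambda_2+2c$.

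Let $\ell_\pm=\sup_{x,x'}|Au_\pm(x)-Au_\pm(x')|$. Both functions are nondecreasing in $Z$, so the two suprema are approached along one sequence of pairs. Bessel's inequality gives $\ell_+^2+\ell_-^2\le1$. Also $\lambda_2\le\var(Au_\pm)\le\ell_\pm\gamma(u_\pm)$. By \eqref{eq:two}, $c\ge\lambda_2^2/(\ell_+\ell_-)\ge2\lambda_2^2$. This proves \eqref{eq:gap}, and shows that $\lambda_1>\lambda_2$ in all cases.

\medskip\noindent\emph{Step 3: a near-minimiser is close to a function with a guaranteed rate of increase.}
Fix $\phi\in\B^1$, and put
\[
\delta=\lambda-\|A^*\phi\|^2=\tfrac12\{J(\phi)-J(\phi_0)\},\qquad\bar\delta=\max(\delta,\delta^2/\lambda^3).
\]
We show that if $\delta\le\lambda/10$, then, after a possible change of the sign of $\phi$, there is $b\in\Hs$ with
\begin{equation}\label{eq:b}
\|Ab-\lambda^{1/2}\phi\|\le\tfrac72\bar\delta^{1/2},\qquad\ip{b}{v}\ge\gamma(v)/2\quad(v\in\K).
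\end{equation}
Let $M=AA^*$ and $a=\lambda^{-1/2}A^*\phi$. Since $0\le M\le\lambda$,
\[
\|a\|^2=1-\frac\delta\lambda\ge0.9,\qquad
\Es(a)=\frac{\ip{\phi}{M(\lambda-M)\phi}}{\lambda}\le\delta,\qquad
\|Aa-\lambda^{1/2}\phi\|^2=\frac{\|(\lambda-M)\phi\|^2}{\lambda}\le\delta .
\]
Changing the sign of $\phi$ and interchanging $a^\pm$ if necessary, assume $\|a^+\|^2\ge0.45$. By \eqref{eq:two} and \eqref{eq:split}, $\Es(a^\pm)\le\delta$ and $\gamma(a^+)\gamma(a^-)\le\delta/4$. The upper bound in \eqref{eq:two} gives
\[
\gamma(a^+)\ge\lambda\|a^+\|-\delta/\|a^+\|\ge0.35\,\lambda/\sqrt{0.45}\ge\lambda/2,
\]
so $\gamma(a^-)\le\delta/(2\lambda)$. With $t=\lambda^{1/2}\|a^-\|$, the same upper bound gives
\[
t^2=\Es(a^-)+\ip{a^-}{\Sigma a^-}\le\delta+t\delta/(2\lambda^{3/2}).
\]
Hence $\|Aa^-\|\le t\le\delta^{1/2}+\delta/(2\lambda^{3/2})\le\frac32\bar\delta^{1/2}$.

Now take $b=\Sigma a^+/\lambda$. Then $\|A(b-a^+)\|^2\le\|(\lambda-\Sigma)a^+\|^2/\lambda\le\Es(a^+)\le\delta$. The first part of \eqref{eq:b} follows from
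\[
Ab-\lambda^{1/2}\phi=A(b-a^+)+Aa^-+(Aa-\lambda^{1/2}\phi).
\]
The second follows from $\ip{b}{v}=\ip{a^+}{\Sigma v}/\lambda\ge\gamma(a^+)\gamma(v)/\lambda$.

\medskip\noindent\emph{Step 4: pairs that $\phi$ does not distinguish.}
Let $X'$ be a conditionally independent copy of $X$ given $\phi(X)$, and put $\rho=\|G(X)-G(X')\|^2\le1$. Then $L(\phi)=E(\rho)/2$. Define
\[
R_0(x)=\min[P\{Z(X)\le Z(x)\},\,P\{Z(X)\ge Z(x)\}],\qquad R=\min\{R_0(X),R_0(X')\}.
\]
A union bound over the four tail probabilities gives $P(R\le s)\le4s$ for all $s\ge0$.

Consider a realised pair $x,x'$, labelled so that $v=P_x-P_{x'}\in\K$. The function $f=Av$ is nondecreasing in $Z$, with $f(x)-f(x')=\rho$ and $E(f^2)\le\lambda\rho$. Both $\{f\ge f(x)\}$ and $\{f\le f(x')\}$ have probability at least $R$. On one of these events $|f|\ge\rho/2$, so $R\rho^2/4\le\lambda\rho$. Also, $P(f>s)P(f\le s)\ge R/2$ for $f(x')\le s<f(x)$. Therefore
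\begin{equation}\label{eq:pair}
R\rho\le4\lambda,\qquad\gamma(v)\ge R\rho/2 .
\end{equation}
If $\delta\le\lambda/10$, then \eqref{eq:b} and \eqref{eq:pair} give $R\rho\le4|Ab(X)-Ab(X')|$, and so
\[
E(R^2\rho^2)\le32\,E\{\var(Ab\mid\phi)\}\le32\|Ab-\lambda^{1/2}\phi\|^2\le392\,\bar\delta .
\]
If $\delta>\lambda/10$, then $392\,\bar\delta\ge3.92/\lambda\ge1$, so $E(R^2\rho^2)\le392\,\bar\delta$ holds trivially. For $s>0$,
\[
E\{R^{-2}1(R>s)\}\le\int_s^\infty2u^{-3}P(R\le u)\,du\le8/s .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cut}
E(\rho)\le E\{\rho\,1(R\le s)\}+56(\bar\delta/s)^{1/2}.
\end{equation}

Suppose first that $\delta\le\lambda^3$, so that $\bar\delta=\delta$. The first term in \eqref{eq:cut} is at most $4s$. Taking $s=4\delta^{1/3}$, or letting $s\to0$ if $\delta=0$, gives $E(\rho)\le44\,\delta^{1/3}$.

Suppose next that $\delta>\lambda^3$, so that $\bar\delta=\delta^2/\lambda^3$. By \eqref{eq:pair}, $\rho\le\rho^{3/4}\le(4\lambda/R)^{3/4}$. The function $u^{-3/4}1(u\le s)$ is nonincreasing and $P(R\le u)\le4u$, so the first term in \eqref{eq:cut} is at most
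\[
(4\lambda)^{3/4}\int_0^s4u^{-3/4}\,du=16(4\lambda)^{3/4}s^{1/4}.
\]
Taking $s=\delta^{4/3}/\lambda^3$ gives $E(\rho)\le(16\cdot4^{3/4}+56)\delta^{1/3}\le102\,\delta^{1/3}$.

In both cases $L(\phi)\le51\,\delta^{1/3}\le41(2\delta)^{1/3}$, which is \eqref{eq:calib}. In particular $L(\phi_0)=0$, and exactness follows from Step 2 and Lemma~\ref{lem:pca}.

\medskip\noindent\emph{Step 5: optimality.}
Take $w=\min(y,y^*)$ on $[0,1]$, for which $D=1$. Let $Y$ be a function of $X$ with values $0,1/2,1$, and put $U_1=1(Y>0)$ and $U_2=1(Y=1)$. The vectors $\delta_{1/2}-\delta_0$ and $\delta_1-\delta_{1/2}$ are orthogonal with squared norm $1/2$. In the corresponding orthonormal basis, $G(X)$ is the centred version of $2^{-1/2}(U_1,U_2)$.

If the three values have probabilities $t,1-2t,t$, then $\lambda_1=t/2$ and $\lambda_2=t/2-t^2$. Hence $(\lambda_1-\lambda_2)/\lambda_2^2\to4$ as $t\to0$.

If they have probabilities $1/2,1/2-t,t$ with $0<t<1/4$, then
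\[
2\Sigma=\begin{pmatrix}1/4&t/2\\t/2&t(1-t)\end{pmatrix},\qquad
2\lambda_1=\frac14+\frac{t^2/4}{2\lambda_1-t(1-t)}\le\frac14+\frac{t^2}{1-4t}.
\]
For $\phi=2U_1-1$ we have $2\|A^*\phi\|^2=1/4+t^2$. Thus $J(\phi)-J(\phi_0)\le4t^3/(1-4t)$, whereas $L(\phi)=t(1-2t)/2$. Letting $t\to0$ rules out every exponent above $1/3$, whatever the constant. \qed

\subsection{Proof of Corollary~\ref{cor}}

Centring does not increase the mean square, so $E\|\widetilde G(X)-G(X)\|^2\le\epsilon^2$ and $\|\widetilde A-A\|\le\epsilon$. Hence $\|A^*\widetilde\phi\|\ge\|\widetilde A\|-\epsilon\ge\lambda_1^{1/2}-2\epsilon$. Since $\lambda_1^{1/2}\le D/2$,
\[
J(\widetilde\phi)-J(\phi_0)=2(\lambda_1-\|A^*\widetilde\phi\|^2)\le8\lambda_1^{1/2}\epsilon\le4D\epsilon .
\]
By \eqref{eq:calib}, $L(\widetilde\phi)\le41(4D^5\epsilon)^{1/3}$; this is trivially true also if $P_x$ is constant. Subtracting a conditional expectation is a contraction in mean square, so $\widetilde L(\widetilde\phi)^{1/2}\le L(\widetilde\phi)^{1/2}+\epsilon$. Finally, $\epsilon\le D$ gives $\epsilon\le(D^5\epsilon)^{1/6}$, and $\{(41\cdot4^{1/3})^{1/2}+1\}^2<83$. \qed

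\subsection{Proof of Theorem~\ref{thm:converse}}

Choose $\beta_1,\beta_2\in\K$ with $\ip{\beta_1}{\beta_2}<0$. They are linearly independent because $\K\cap(-\K)=\{0\}$. Extend them to linearly independent $\beta_1,\ldots,\beta_{d+1}\in\K$ with span $V$. Let $O\subset\K$ be the set of their combinations with strictly positive coefficients, an open convex cone in $V$. By continuity there are $u,v\in O$ with $\ip{u}{v}<0$. Adding a suitable positive multiple of $v$ to $u$ gives a point of $O\cap v^\perp$. This set is thus nonempty and open in $V\cap v^\perp$, so it contains a basis $u_1,\ldots,u_d$ of that space.

Let $\nu$ be the probability measure proportional to $\sum_i|\beta_i|$. Every element of $V$ has a bounded density with respect to $\nu$. For $\tau>0$, put $\nu_j=\nu+\sum_{i=1}^j\tau^iu_i$, and consider the $d+2$ measures
\[
\nu_0,\ \ldots,\ \nu_{d-1},\quad\nu_d-\tau^{d+1}v,\quad\nu_d+\tau^{d+1}v .
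\]
For small $\tau$ these are probability measures. Their successive differences lie in $O$, since $u_d-\tau v\in O$. Let $P_X$ equal each of them with probability $1/(d+2)$, on a partition that does not depend on $\tau$. Then (A3) holds, and
\[
G(X)=\sum_{i=1}^d\tau^i\xi_iu_i+\tau^{d+1}\xi_{d+1}v .
\]
Here $\xi_i$, for $i\le d$, is the centred indicator that $P_X$ is not among the first $i$ measures, and $\xi_{d+1}$ equals $-1$ and $1$ on the last two measures and zero otherwise.

The $\xi_i$ are linearly independent, as are $u_1,\ldots,u_d,v$, and none of them depends on $\tau$. As a map from $V$ to the span of the $\xi_i$, the operator $A$ is therefore $\mathrm{diag}(\tau,\ldots,\tau^{d+1})$ multiplied on each side by a fixed invertible matrix. Hence $r=d+1$, and $\lambda_j/\tau^{2j}$ is bounded above and away from zero for $j\le d+1$. For small $\tau$ these eigenvalues are distinct. The $\xi_i$ span the centred functions of $f_0(X)$, and $A^*$ is injective on this span, so completeness follows from Lemma~\ref{lem:pca}.

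Finally, $E(\xi_i\xi_{d+1})=0$ and $\ip{u_i}{v}=0$ for $i\le d$. Thus $v$ is an eigenvector of $\Sigma$ with eigenvalue $\tau^{2d+2}\|v\|^2E(\xi_{d+1}^2)$, which is below $\lambda_d$ for small $\tau$. It is then orthogonal to $e_1,\ldots,e_d$. By Lemma~\ref{lem:pca}, every minimiser of dimension at most $d$ takes the same value at the last two measures. These are distinct and have positive probability, so the minimiser is not sufficient. \qed

\subsection{Proof of Theorem~\ref{thm:nogo}}

Put $v=Q_{\theta_+}-Q_{\theta_-}$ and $\bar Q=(Q_{\theta_+}+Q_{\theta_-})/2$. The function $y\mapsto\int w(y,y^*)\,dv(y^*)$ is bounded and continuous, so $\theta\mapsto\ip{Q_\theta-\bar Q}{v}$ is continuous. It is positive at $\theta_+$ and negative at $\theta_-$. A finite set cannot disconnect $\Theta$, because $m\ge2$, so this function has infinitely many zeros. Choose distinct zeros $\theta_0,\ldots,\theta_d$. By linear independence, the covariance operator $\Sigma_0$ of a uniform draw from $Q_{\theta_0},\ldots,Q_{\theta_d}$ has rank $d$.

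For $0<t<1$, let $f_0(X)$ equal each of $\theta_0,\ldots,\theta_d$ with probability $(1-t)/(d+1)$, and each of $\theta_\pm$ with probability $t/2$. Let $\xi=\pm1$ when $f_0(X)=\theta_\pm$, and $\xi=0$ otherwise. Then $P_X=\widetilde Q+\xi v/2$, where $\widetilde Q$ equals $\bar Q$ when $\xi\neq0$ and $P_X$ otherwise. Since $E(\xi\mid\widetilde Q)=0$,
\[
\Sigma=\widetilde\Sigma+(t/4)\,v\otimes v,
\]
where $\widetilde\Sigma$ is the covariance operator of $\widetilde Q$. We have $\widetilde\Sigma v=0$ because $\ip{\widetilde Q-\bar Q}{v}=0$, and $\widetilde\Sigma\ge(1-t)\Sigma_0$ by the law of total variance. Thus $v$ is an eigenvector of $\Sigma$ with eigenvalue $t\|v\|^2/4$, while $\lambda_d$ stays bounded away from zero as $t\to0$. For small $t$, every eigenvector for $\lambda_1,\ldots,\lambda_d$ is orthogonal to $v$, and Lemma~\ref{lem:pca} completes the proof. \qed

\end{document}
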